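# Cohesive Transitions on Unknown Undirected Networks: an $n(\ln\ln n)^2$ Limit for Linear Self Reinforcement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delayed self reinforcement (DSR) keeps agents close together while they move to a new consensus value, but its gains are selected from the spectrum of the network. This work determines how far that dependence can be removed, for $n$ first-order agents of which one is informed. The main contributions are: (i) an explicit linear time-invariant law that keeps every agent within a prescribed distance $\delta$ of the average throughout a unit step, on every connected undirected network with edge weights at least one, and settles in time $O(n(\ln\ln n)^2)$ for fixed $\delta$; and (ii) a matching lower bound for a class of linear laws that contains DSR. Suppose that, on all connected unweighted undirected networks, a fixed law in the class is stable, has convergent and uniformly bounded step responses, and keeps every agent within $\delta<1/2$ of the average. Then, for infinitely many $n$, its settling time is at least a constant times $n(\ln\ln n)^2$ on every such network with $n$ agents. Stability here means a bounded response to initial offsets. No such law is exponentially stable, and none works on all strongly connected directed networks.

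## 1 Introduction

This article asks whether one linear update law, fixed in advance, can make transitions cohesive on networks whose size and structure are unknown. The DSR approach of Devasia [1] improves cohesion by replacing the neighbors' derivatives in the tracking law of Ren [2] with delayed differences. It uses only local signals, but its design uses global information. The gain $\beta$ in [1] is chosen larger than the inverse of the smallest eigenvalue of the pinned Laplacian, which is of order $n^2$ on a path. The cohesion estimate in [1] also contains the inverse of that Laplacian.

Local memory is known to speed up consensus. The optimal gains depend on spectral bounds [3,4], and DSR can make information travel as a wave [5]. Olshevsky [6] obtained convergence times of order $n$, up to a logarithmic accuracy factor, for consensus and leader following on all connected undirected graphs. That protocol requires the agents to know $n$ within a constant factor, and it does not keep them together during the transition.

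Size-independent designs have been studied extensively for chains, where many results are negative [7–9]. The closest positive result is due to Pates and Yamamoto [10]. They select one mechanical impedance that bounds the amplification of a prescribed end motion into the first gap, for chains of any length. Wave-absorbing controllers [11] also treat the chain as a transmission line. Recent network-independent guarantees use adaptive or finite-time feedback [12,13], and are outside the linear class considered here.

Cohesion asks for more than bounded gaps. The informed agent must not move far ahead of the most distant agent, although it does not know how distant that agent is. This resembles the firing-squad problem for automata [14], except that the law is linear and the agents can signal only by moving.

The main contribution of this work is to show that such a law exists on undirected networks, and that the optimal order of its settling time is $n(\ln\ln n)^2$ (Theorems 1 and 2, under Assumptions 1 and 2 and Definition 1). The iterated logarithm has the following informal explanation. The informed agent launches a wave of height $g$ that takes time $\ell$ to cross an edge, and the transition lasts about $n\ell/g$.

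- A wave that is fast at low frequencies must be lightly damped. A suitable tree can then refocus about $\ln\ln n$ octaves of it on one agent at one instant. Cohesion therefore limits $g$ to order $1/\ln\ln n$.
- Stability requires $\ell g$ to be bounded below. This gives the second factor of $\ln\ln n$.

Both restrictions are proved for the whole class of laws, and the proposed law meets both.

## 2 Network-independent cohesion problem

The class of laws is defined in this section, followed by a graph estimate and the measure of cohesion.

Hats denote Laplace transforms, $j=\sqrt{-1}$, and $\mathbb C_+=\{\operatorname{Re}s>0\}$. The vectors $e_i$ are the standard basis and $\mathbf 1$ is the vector of ones. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

### 2.1 Response dynamics

**Assumption 1 (Networks).** The graph of the $n\ge2$ agents is connected and undirected, with edge weights at least one. Only agent 1 has access to the source $z_s$.

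The Laplacian of this graph is denoted by $L$. A network is *unweighted* if all its edge weights equal one. The states $Z=(z_1,\dots,z_n)^T$ satisfy

$$\dot Z=U,\qquad \hat U=A\hat Z-CL\hat Z+e_1F\,(R\hat z_s-\hat z_1).\tag{1}$$

Thus each agent filters its own state through $A$ and its disagreement with its neighbors through $C$. The informed agent also acts on its tracking error.

**Assumption 2 (Laws).** The filters $A,C,F,R$ are Laplace transforms of real signed measures of finite total variation on $[0,\infty)$, and $R(0)=1$. They do not depend on the network.

The total variation is written $\|\cdot\|$. Any number of point or distributed delays is allowed, and there is no common bound on the gains.

**Remark 1 (DSR is included).** Let $D(s)=(1-e^{-\tau s})/\tau$. The first-order DSR law of [1], with pinned Laplacian $L+e_1e_1^T$, is Eq. (1) with

$$A=D,\qquad C=F=\beta(\alpha+D),\qquad R=\alpha/(\alpha+D).$$

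All signals are zero for $t<0$. Then

$$N(s)\hat Z=Z(0)+e_1FR\hat z_s,\qquad N(s)=(s-A)I+CL+Fe_1e_1^T.\tag{2}$$

This holds for large $\operatorname{Re}s$, and on all of $\mathbb C_+$ if the signals are bounded. An *offset response* has $z_s=0$ and arbitrary $Z(0)$. The *step response* has $Z(0)=0$ and $z_s=1$ for $t\ge0$. A law is called *stable* on a network if all offset responses are bounded, and *asymptotically stable* if they tend to zero.

### 2.2 Graph properties

Let $v_i=e_i-\mathbf 1/n$, and for $\eta>0$ define

$$\theta_i(\eta)=\eta\,v_i^T(\eta^2I+L)^{-1}v_i,\qquad \Theta(\eta)=\eta\,e_1^T(\eta^2I+L)^{-1}e_1=\theta_1(\eta)+\frac1{n\eta}.\tag{3}$$

The following estimate is a discrete Agmon-type inequality, proved by the standard path argument.

**Lemma 1 (Uniform resolvent bounds).** Under Assumption 1, $\theta_i(\eta)\le\min\{1,n\eta\}$ and $\theta_i(\eta)\Theta(\eta)\le2\min\{1,\eta^{-2}\}$.

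**Proof** Let $x=(\eta^2I+L)^{-1}e_i$, so that $x_i=\eta^2|x|^2+x^TLx$. Sum the differences of the squared entries of $x$ along a simple path from $i$ to an entry of least magnitude. The Cauchy–Schwarz inequality gives

$$x_i^2\le\frac{|x|^2}{n}+2|x|\sqrt{x^TLx}\le x_i\Big(\frac1{n\eta^2}+\frac1\eta\Big).$$

Since $\eta x_i=\theta_i+1/(n\eta)$, it follows that $\theta_i\le1$.

Next let $x=(\eta^2I+L)^{-1}v_i$. Then

$$x^TLx\le v_i^Tx\le\max_k|x_i-x_k|\le\sqrt{n\,x^TLx},$$

so $v_i^Tx\le n$ and $\theta_i\le n\eta$. Hence $\theta_i\Theta=\theta_i\theta_1+\theta_i/(n\eta)\le2$. Finally, $\theta_i$ and $\Theta$ are at most $1/\eta$ because $L$ is positive semidefinite. ∎

### 2.3 Quantifying cohesion

Let $\bar z$ be the average state. The peak deviation of the step response is

$$\Delta_\infty=\sup_{t\ge0}\max_i|z_i(t)-\bar z(t)|.$$

The settling time $T_s$ is the time after which every agent stays within $0.02$ of 1. The normalized deviation of [1], $\Delta^*=T_s^{-1}\int_0^{T_s}\sum_i|z_i-\bar z|\,dt$, satisfies $\Delta^*/n\le\Delta_\infty$.

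**Definition 1 (Uniform cohesion).** A law is *uniformly $\delta$-cohesive* on a class of networks if there is a constant $b$ such that, on every network in the class:

1. the law is stable;
2. the step response converges to $\mathbf 1$ and satisfies $|1-\bar z(t)|\le b$ for all $t$; and
3. $\Delta_\infty\le\delta$.

### 2.4 Problem: minimize the growth of the settling time

The problem is to decide whether uniformly cohesive laws exist and, if so, how slowly their settling time can grow with $n$.

## 3 Proposed approach

### 3.1 Self reinforcement with distributed delay

On the sector $\Sigma=\{s\ne0:|\arg s|\le2\pi/3\}$, use principal branches to define

$$\Lambda(s)=\ln(100+1/s),\qquad\mu(s)=\ln\Lambda(s),\qquad y=s\mu^\kappa,\qquad g=\gamma/\mu,$$

where $1\le\kappa\le2$ and $0<\gamma\le1$. The proposed law is

$$C=\frac{(\ln\ln100)^{-2\kappa}}{1+s},\qquad A=s-Cy^2,\qquad F=Cgy,\qquad R=1.\tag{4}$$

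**Remark 2 (Relation to DSR).** The filter $A$ approximates the derivative at low frequencies, as $D$ does. The main structural difference from DSR is that $F(0)=0$. For $\kappa=1$, the filter $F$ is a multiple of the high-pass filter $s/(1+s)$.

On $\Sigma$, one has $|100+1/s|\ge86$, so $\operatorname{Re}\Lambda\ge4.4$, while $|\operatorname{Im}\Lambda|\le2\pi/3$. It follows that

$$|\mu|>1,\qquad|\arg\mu|<0.3,\qquad|\mu(s)|\asymp\mu(|s|),\qquad|s\mu'(s)|\lesssim1.\tag{5}$$

Moreover, $\arg\mu$ and $\arg s$ have opposite signs. Therefore $\operatorname{Re}g>0$ on $\Sigma$, and $\operatorname{Re}y>0$ for $\operatorname{Re}s\ge0$, $s\ne0$.

At $s=j\omega$, $\omega>0$, let $\phi=-\arg\mu>0$. Then

$$\frac{|\operatorname{Im}g|}{|g|}=\sin\phi\le\sin\kappa\phi=\frac{\operatorname{Re}y}{|y|}.\tag{6}$$

For $\omega\le1$, one has $|\operatorname{Im}\Lambda(j\omega)|\ge\arctan0.01$, and hence $\phi\gtrsim1/(\Lambda(\omega)\mu(\omega))$. Thus

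$$\frac{|y(j\omega)|}{\operatorname{Re}y(j\omega)}\lesssim\Lambda(\omega)^2,\qquad0<\omega\le1.\tag{7}$$

**Lemma 2 (Integrable kernels).** Let $\Phi$ be analytic on $\Sigma$. Suppose that $|\Phi-\Phi_0|\lesssim|s/\rho|^{1/2}$ and $|\Phi-\Phi_\infty|\lesssim|\rho/s|^{1/2}$ there, for constants $\Phi_0$, $\Phi_\infty$ and $\rho>0$. Then $\Phi-\Phi_\infty$ is the transform of a function $\varphi$ with

$$|\varphi(t)|\lesssim t^{-1}\min\{\rho t,1/(\rho t)\}^{1/2}.$$

**Proof** The inverse transform is $\frac1{2\pi j}\int_{\partial\Sigma}(\Phi-\Phi_\infty)e^{st}ds$. Since $\int_{\partial\Sigma}e^{st}ds=0$, the constant $\Phi_\infty$ can be replaced by $\Phi_0$. Both bounds follow from $|e^{st}|=e^{-|s|t/2}$ on $\partial\Sigma$. ∎

The filters in Eq. (4) are analytic at infinity and differ from their limits at zero by $O(|s|^{1/2})$. By Lemma 2 with $\rho=1$, they satisfy Assumption 2.

### 3.2 Stability

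For the proposed law, define

$$M(s)=\big(yI+L/y+g\,e_1e_1^T\big)^{-1}.$$

Then $N^{-1}=gM/F$, and the step response is $\hat Z=gMe_1/s$.

**Lemma 3 (Stability and convergence).** On every network satisfying Assumption 1, the law (4) is stable and its step response converges to $\mathbf 1$. It is asymptotically stable if $\kappa>1$.

**Proof** Constants in this proof may depend on the network and the law. For $\operatorname{Re}s\ge0$, $s\ne0$, the matrix $M^{-1}$ has a positive definite Hermitian part, so $N$ is invertible. At infinity, $N=sI+O(1)$.

As $s\to0$ in $\Sigma$, both $gy$ and $y/g$ tend to zero. Partition $y^2I+L+gy\,e_1e_1^T$ along $\mathbf 1/\sqrt n$ and its orthogonal complement. The second diagonal block has an invertible limit, the off-diagonal blocks are $O(gy)$, and the Schur complement is $(gy/n)(1+o(1))$. Therefore

$$gM\to\mathbf 1\mathbf 1^T,\qquad N^{-1}=O\big(|s|^{-1}|\mu|^{1-\kappa}\big).\tag{8}$$

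Consequently, $N^{-1}$ is analytic on $\Sigma\cap\{\operatorname{Re}s\ge-\epsilon\}$ for some $\epsilon\in(0,1)$. The functions

$$N^{-1}-\frac I{s+1}\qquad\text{and}\qquad\frac{gMe_1}s-\frac{\mathbf 1}{s(s+1)}$$

are $O(|s|^{-2})$ at infinity. For large $t$, invert them along the boundary of this region, passing the origin on the arc $|s|=1/t$. The vertical parts contribute $O(e^{-\epsilon t})$. The rest contributes $O(1)$ for a function that is $O(1/|s|)$ at zero, and $o(1)$ for one that is $o(1/|s|)$. The claims follow from Eq. (8). ∎

### 3.3 Cohesiveness on every network

**Lemma 4 (Uniform deviation bound).** On every network satisfying Assumption 1, the law (4) gives $\Delta_\infty\lesssim\gamma$.

**Proof** The transfer function from $z_s$ to $z_i-\bar z$ is $E=gm$, where $m=v_i^TMe_1$. By the preceding proof, $E$ is bounded on $\mathbb C_+$ and is $O(1/|s|)$ at infinity. It therefore has a real, square-integrable impulse response, and Plancherel's theorem gives

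$$z_i(t)-\bar z(t)=\frac2\pi\sum_{k\in\mathbb Z}W_k,\qquad W_k=\int_{2^{-k}}^{2^{1-k}}\operatorname{Re}E(j\omega)\frac{\sin\omega t}{\omega}\,d\omega.\tag{9}$$

First, $m$ is bounded pointwise wherever $\operatorname{Re}y>0$ and $\operatorname{Re}g\ge0$. Let $x=Me_1$, $\eta=|y|$, and $|x|_*^2=x^*(\eta^2I+L)x/\eta$. The real part of $x^*M^{-1}x=x^*e_1$ gives

$$\frac{\operatorname{Re}y}{|y|}\,|x|_*^2\le|x_1|\le\sqrt{\Theta(\eta)}\,|x|_*.$$

Since $|m|\le\sqrt{\theta_i(\eta)}\,|x|_*$, Lemma 1 yields

$$|m|\le\sqrt2\,\frac{|y|}{\operatorname{Re}y}\min\{1,1/|y|\}.\tag{10}$$

Second, $\operatorname{Re}m$ satisfies a better bound on average. The matrix $M$ is symmetric, and its real part is positive semidefinite for $\operatorname{Re}s\ge0$, $s\ne0$. For a real vector $v$, the Poisson representation of the nonnegative harmonic function $\operatorname{Re}v^TMv$ gives

$$\int_0^\sigma\operatorname{Re}v^TM(j\omega)v\,d\omega\le\pi\sigma\,v^TM(\sigma)v,\qquad\sigma>0.$$

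On the positive real axis, $M\preceq y(y^2I+L)^{-1}$ and $y(\sigma)\ge\sigma$. Apply the inequality with $v=v_i$ and with $v=e_1$. The Cauchy–Schwarz inequality and Lemma 1 then give

$$\int_0^\sigma|\operatorname{Re}m(j\omega)|\,d\omega\lesssim\min\{\sigma,1\}.$$

By Eqs. (6) and (10), $|\operatorname{Im}g|\,|m|\lesssim|g|\min\{1,1/\omega\}$ at $s=j\omega$. Since $|\operatorname{Re}E|\le|g||\operatorname{Re}m|+|\operatorname{Im}g||m|$,

$$\int_\sigma^{2\sigma}|\operatorname{Re}E(j\omega)|\frac{d\omega}\omega\lesssim\frac{\gamma}{\mu(\sigma)}\min\{1,1/\sigma\}.\tag{11}$$

Third, $E$ varies slowly enough for the oscillation in Eq. (9) to be used. Let $\omega\le1$, and consider the disc about $j\omega$ whose radius is a small absolute multiple of $\omega/\Lambda(\omega)^2$. On this disc, $|y'|\lesssim|y(j\omega)|/\omega$ by Eq. (5), so the bound in Eq. (7) persists. Equation (10) and Cauchy's estimate give

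$$|E(j\omega)|\lesssim\gamma\Lambda(\omega)^2,\qquad|E'(j\omega)|\lesssim\gamma\Lambda(\omega)^4/\omega.\tag{12}$$

The terms of Eq. (9) with $k\le0$ sum to $O(\gamma)$ by Eq. (11). For $k\ge1$,

$$|W_k|\lesssim\gamma\min\Big\{2^{-k}t,\ \frac1{\ln(k+1)},\ \frac{k^42^k}t\Big\}.$$

The first two bounds follow from Eq. (11), and the third from Eq. (12) and integration by parts.

The first bound suffices when $t$ is below an absolute constant. Otherwise let $k_0=\lceil\log_2t\rceil$. Use the first bound for $k>k_0$ and the third for $k\le k_0-4\log_2k_0$. Each sum is $O(\gamma)$. There remain $O(\ln k_0)$ terms, each of size $O(\gamma/\ln k_0)$. ∎

### 3.4 Settling time

**Theorem 1 (Network-independent cohesion).** There is an absolute constant $c_0\in(0,1]$ with the following property. For $0<\delta\le1$ and $1\le\kappa\le2$, the law (4) with $\gamma=c_0\delta$ is uniformly $\delta$-cohesive on the networks of Assumption 1, and

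$$T_s\lesssim\frac n\delta\Big[\ln\ln\Big(100+\frac n\delta\Big)\Big]^{1+\kappa}.\tag{13}$$

In particular, $\kappa=1$ gives $T_s=O(n(\ln\ln n)^2)$ for fixed $\delta$. For $\kappa>1$, the law is also asymptotically stable.

**Proof** Summing the rows of Eq. (2) gives $ny\hat{\bar z}=g(\hat z_s-\hat z_1)$, or

$$\hat{\bar z}=\frac{\hat z_s-(\hat z_1-\hat{\bar z})}{1+V},\qquad V=\frac{ns\mu^{1+\kappa}}\gamma.$$

By Eq. (5) and the sign of $\arg\mu$, one has $|\arg V|\le2\pi/3$ on $\Sigma$. Hence $|1+V|\ge(1+|V|)/2$.

Set $\rho=(\gamma/n)\,\mu(\gamma/n)^{-1-\kappa}$. Then $\mu(\rho)\asymp\mu(\gamma/n)$, so

$$|V(s)|\asymp|s/\rho|\,\big(\mu(|s|)/\mu(\rho)\big)^{1+\kappa}.$$

For $0<u\le u'$, one has $1\le\mu(u)/\mu(u')\lesssim(u'/u)^{1/6}$. Thus $|V|\lesssim|s/\rho|^{1/2}$ for $|s|\le\rho$, and $|V|\gtrsim|s/\rho|^{1/2}$ for $|s|\ge\rho$.

Lemma 2 now applies to $1/(1+V)$, with $\Phi_0=1$ and $\Phi_\infty=0$. Its kernel has integral one and $L^1$ norm $O(1)$, and its tail beyond $t$ has mass $O((\rho t)^{-1/2})$. Together with Lemma 4, this gives

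$$|1-z_i(t)|\lesssim\min\{1,(\rho t)^{-1/2}\}+\gamma.$$

The step responses are therefore uniformly bounded. For small $c_0$, it also follows that $\Delta_\infty\le\delta$ and $T_s\lesssim1/\rho$, which is Eq. (13). The remaining claims are in Lemma 3. ∎

## 4 Lower-bound analysis

This section considers an arbitrary law that satisfies Assumption 2 and is uniformly $\delta$-cohesive on the unweighted networks, with $\delta<1/2$. The variable $\sigma$ is real and positive.

### 4.1 Structure imposed by stability

Every such law has the same form as Eq. (4), for some $y$ and $g$.

**Lemma 5 (Wave form of the law).** The filter $C$ has no zeros in $\mathbb C_+$. There are analytic functions $y,g$ on $\mathbb C_+$, real on the real axis, such that

$$s-A=Cy^2,\qquad F=Cgy,\qquad\operatorname{Re}y>0.$$

Moreover, $y(\sigma)\to0$ as $\sigma\to0$, and

$$a_*:=\liminf_{\sigma\to0}\frac{y(\sigma)^2+|g(\sigma)|\,y(\sigma)}\sigma>0.\tag{14}$$

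If the law is asymptotically stable on the two-agent network, then $a_*=\infty$.

**Proof** Offset responses are bounded, so Eq. (2) is solvable for every $Z(0)$ and every $s\in\mathbb C_+$. Hence $N(s)$ is invertible there.

Consider the torus $(\mathbb Z/q\mathbb Z)^d$ with agent 1 at the origin. For $0<k<q/2$, the function $\prod_l\sin(2\pi kx_l/q)$ vanishes at agent 1. It is an eigenvector of $L$ with eigenvalue $\lambda=4d\sin^2(\pi k/q)$. Therefore $s-A+\lambda C$ has no zeros in $\mathbb C_+$, for a dense set of $\lambda>0$. In particular, $s-A$ and $C$ have no common zeros.

The filter $C$ is not identically zero, since the uninformed agents move. The meromorphic function $(s-A)/C$ is nonconstant, since it is unbounded along the positive real axis. Its image is open in the Riemann sphere and misses a dense subset of the negative axis. It therefore misses all of $(-\infty,0]\cup\{\infty\}$. Thus $C$ has no zeros, and $y$ can be taken as the principal square root. Set $g=F/(Cy)$.

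On the two-agent network, the step response satisfies $\hat z_1=(1+y^2)\hat z_2$. Both states tend to 1, so $y(\sigma)\to0$. On the same network, the offset response from $Z(0)=\mathbf 1$ satisfies

$$C\,(2y^2\hat{\bar z}+gy\,\hat z_1)=2.$$

The filter $C$ is bounded. So is $\sigma\hat Z(\sigma)$, which tends to zero under asymptotic stability. This proves the claims about $a_*$. ∎

For the step response on any network, write $H=s\hat z_1$ and $\bar H=s\hat{\bar z}$. Equation (2) gives

$$H=g\,\Theta(y)\,(R-H),\qquad ny\,\bar H=g\,(R-H).\tag{15}$$

### 4.2 Two test networks

The first test network is a path with agent 1 at one end.

The second is a tree with a spine of vertices $0,1,\dots,q$, where agent 1 is vertex $q$. Let

$$S_0=0,\qquad S_k=\sum_{l=1}^k\frac ql,\qquad p_k=\lfloor S_k\rfloor-\lfloor S_{k-1}\rfloor\ge1\quad(1\le k\le q).$$

Attach $p_k-1$ leaves to spine vertex $k$, and attach all remaining agents as leaves to vertex 0.

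Let $n\to\infty$ with $q$ and $y>0$ fixed. For the path, $G_n=\Theta(y)/y$ satisfies $1/G_n=y^2+1/(1+G_{n-1})$. Hence $\Theta$ converges to

$$\Theta_P=\big(y/2+\sqrt{1+y^2/4}\big)^{-1}.$$

For the tree, eliminate the leaves from the equations for $(y^2I+L)^{-1}e_1$. The entry at vertex 0 tends to zero, and $\Theta$ converges to $\Theta_T=yf_q/d_q$. Here $f_0=0$, $d_0=1$, and

$$f_k=f_{k-1}+d_{k-1},\qquad d_k=d_{k-1}+y^2\tilde p_kf_k,\qquad\tilde p_k=1+\frac{p_k-1}{1+y^2}.\tag{16}$$

Both limits are positive for $y>0$.

**Lemma 6 (Limiting responses).** For each $q$, there are analytic functions $H_P,H_T$ on $\mathbb C_+$ such that

$$H_P=g\,\Theta_P\,(R-H_P),\qquad H_T=g\,\Theta_T\,(R-H_T).\tag{17}$$

Both $H_P/s$ and $H_T/s$ are transforms of real functions bounded by $\delta$. Moreover, there is $g_0<1$ such that $|g(\sigma)|\le g_0$ for all small $\sigma$.

**Proof** In either family, $z_1-\bar z$ is bounded by $\delta$, so it has a weak-* convergent subsequence in $L^\infty$. Let $H_P/s$ or $H_T/s$ be the transform of the limit.

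By Eq. (15), $(ny+g)\bar H=g\,(R-(H-\bar H))$. Hence $\bar H(\sigma)\to0$ as $n\to\infty$. Passing to the limit in Eq. (15) gives Eq. (17) on the positive real axis, and it extends to $\mathbb C_+$ as a meromorphic identity.

As $\sigma\to0$, both $R$ and $\Theta_P$ tend to 1, while $|H_P|\le\delta$. Therefore $\limsup|g(\sigma)|\le\delta/(1-\delta)<1$. ∎

**Lemma 7 (Bessel approximation).** Let $\zeta=2qy$ be complex with $|\zeta|\le q$, and let $I_0,I_1$ be the modified Bessel functions. Then

$$|d_q-I_0(\zeta)|+|yf_q-I_1(\zeta)|\lesssim e^{2|\zeta|^2}/q.$$

**Proof** Put $\chi=\zeta^2/4$, $a_k=f_k/k$ and $\nu_k=k\tilde p_k/q^2$. Equation (16) becomes

$$a_k=\frac1k\sum_{l=0}^{k-1}d_l,\qquad d_k=1+\chi\sum_{l=1}^k\nu_la_l.$$

Its continuous counterpart is $a(u)=u^{-1}\int_0^ud$ and $d(u)=1+\chi\int_0^ua$, with solution

$$d(u)=\sum_{r\ge0}\frac{(\chi u)^r}{r!^2},\qquad a(u)=\sum_{r\ge0}\frac{(\chi u)^r}{r!\,(r+1)!}.$$

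Thus $d(1)=I_0(\zeta)$ and $(\zeta/2)a(1)=I_1(\zeta)$. These two functions and their first derivatives are bounded by $e^{2|\chi|}$ on $[0,1]$.

Summation by parts of the rounding errors gives $|\sum_{l\le k}lp_l-kq|\le k$. Also $|\tilde p_l-p_l|\le2|y|^2p_l$, because $|y|\le1/2$. Therefore

$$\Big|\sum_{l\le k}\nu_l-\frac kq\Big|\lesssim\frac{1+|\chi|}q,\qquad\sum_{l\le q}|\nu_l|\le3.$$

A second summation by parts gives

$$\Big|\sum_{l\le k}\nu_l\,a(l/q)-\int_0^{k/q}a\Big|\lesssim\frac{(1+|\chi|)\,e^{2|\chi|}}q.$$

Let $\varepsilon_k=\max_{l\le k}|d_l-d(l/q)|$. Then $|a_l-a(l/q)|\le\varepsilon_{l-1}+e^{2|\chi|}/q$, and so

$$\varepsilon_k\le O\big(e^{3|\chi|}/q\big)+|\chi|\sum_{l\le k}|\nu_l|\,\varepsilon_{l-1}.$$

The discrete Gronwall inequality yields $\varepsilon_q\lesssim e^{6|\chi|}/q$. The lemma follows because $yf_q=(\zeta/2)a_q$. ∎

### 4.3 Refocusing of the echo

The echo from the tree returns with a phase shift of $\pi/2$ over a wide frequency band. Such a shift turns a step into a logarithmic peak, an effect known for seismic waves that have touched a caustic [15]. The next lemma converts this effect into a restriction on $g$. Write $\ell(s)=y(s)/s$.

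**Lemma 8 (Echo bound).** Suppose that $g(\sigma)\ne0$ and $\ell(\sigma)\le\ln(1/\sigma)$ for all small $\sigma$. For every sufficiently large $\Omega$, with $Q=\Omega^{20}$, there is $\sigma_0\in[e^{-2Q},e^{-Q}]$ such that

$$\int_{\sigma_0}^{\Omega\sigma_0}|g(\sigma)|\,\frac{d\sigma}\sigma\lesssim\|R\|.\tag{18}$$

**Proof** The proof selects a frequency band with little dispersion, tunes the tree to that band, and evaluates the response when the echo arrives.

*Selection of the band.* The function $y$ is positive real. Its Herglotz–Cauer representation [16] is

$$\ell(s)=\ell_\infty+\int_{[0,\infty)}\frac{d\varrho(u)}{s^2+u^2},$$

with $\ell_\infty\ge0$ and a nonnegative measure $\varrho$. Thus $\ell(\sigma)$ is nonincreasing. On $[e^{-2Q},e^{-Q}]$ it lies between $\ell(1)$ and $2Q$. The mean value theorem, applied in the variable $\ln\sigma$, gives a point $\sigma_0$ in this interval with

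$$2\sigma_0^2\int\frac{d\varrho(u)}{(\sigma_0^2+u^2)^2}=-\sigma_0\ell'(\sigma_0)\le Q^{-1/2}\ell(\sigma_0).$$

Put $X=\Omega^2$ and $s=\sigma_0x$. For $x=1+j\omega$ with $0\le\omega\le X$,

$$|s^2+u^2|\ge|s|\operatorname{Re}(s+u^2/s)\ge(\sigma_0^2+u^2)/|x|.$$

Subtracting the representations at $s$ and $\sigma_0$ therefore gives

$$|\ell(s)/\ell(\sigma_0)-1|\lesssim X^3Q^{-1/2}=X^{-2}.$$

*Tuning of the tree.* Choose $q=\lceil1/(2y(\sigma_0))\rceil\ge e^Q/(4Q)$. On the same segment,

$$\zeta=2qy(s)=x+O(1/X),\qquad\Theta_P=1+O(X/q).$$

The error in Lemma 7 is $O(X^{-2})$, because $Q=X^{10}$. For $1/2\le\operatorname{Re}\zeta\le2$ and $\operatorname{Im}\zeta\to+\infty$, the expansion in [17, Eq. 10.40.5] gives

$$\sqrt{2\pi\zeta}\,I_0(\zeta)=e^\zeta+je^{-\zeta}+O(1/|\zeta|),\qquad\sqrt{2\pi\zeta}\,I_1(\zeta)=e^\zeta-je^{-\zeta}+O(1/|\zeta|).$$

Hence there is an absolute constant $\omega_0$ such that

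$$\frac{\Theta_T-\Theta_P}{\Theta_T+\Theta_P}=\frac{yf_q-\Theta_Pd_q}{yf_q+\Theta_Pd_q}=-je^{-2x}+O(1/|x|),\qquad\omega_0\le\omega\le X.\tag{19}$$

Define the analytic function $\Xi=R(H_T+H_P)-2H_TH_P$. From Eq. (17),

$$\begin{aligned}\Xi&=g\,(\Theta_T+\Theta_P)(R-H_T)(R-H_P),\\ R\,(H_T-H_P)&=g\,(\Theta_T-\Theta_P)(R-H_T)(R-H_P).\end{aligned}\tag{20}$$

With all transfer functions evaluated at $\sigma_0x$, Eqs. (19) and (20) give

$$\mathcal E(x):=R(H_T-H_P)e^{2x}+j\,\Xi=O(|\Xi|/|x|),\qquad\omega_0\le\omega\le X.\tag{21}$$

*Evaluation at the echo time.* Let $\psi(x)=(1+x/\Omega)^{-4}$, which is the transform of a probability density. By Lemma 6, $R(H_T-H_P)\psi/x$ is the transform, in $x$, of a continuous real function bounded by $2\delta\|R\|$. Inverting it at time 2 gives

$$\Big|\operatorname{Im}\int_1^{1+j\infty}R(H_T-H_P)\,e^{2x}\,\psi\,\frac{dx}x\Big|\lesssim\|R\|.\tag{22}$$

Lemma 6 also gives $|H_P|,|H_T|\le|x|/\operatorname{Re}x$. Since $\|R\|\ge1$,

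$$|\Xi|\lesssim\|R\|\,(|x|/\operatorname{Re}x)^2.\tag{23}$$

On the line $x=1+j\omega$, it follows that $|\mathcal E|\lesssim\|R\||x|^2$. The integral $\int_0^\infty|\mathcal E\psi/x|\,d\omega$ is now bounded over three ranges.

- The range $\omega\le\omega_0$ contributes $O(\|R\|)$.
- The range $\omega\ge X$ contributes $O(\|R\|\Omega^4/X^2)=O(\|R\|)$.
- By Eq. (21), the remaining range contributes $O(\int|\Xi|\,|x|^{-2}d\omega)$. By Plancherel's theorem, $H_P/x$, $H_T/x$ and $1/x$ have $L^2$ norms $O(1)$ on the line. The definition of $\Xi$ and the Cauchy–Schwarz inequality bound this contribution by $O(\|R\|)$.

Consequently, Eq. (22) implies

$$\Big|\operatorname{Re}\int_1^{1+j\infty}\Xi\,\psi\,\frac{dx}x\Big|\lesssim\|R\|.$$

By Eq. (23), the integrand decays as $|x|^{-3}$ in $\operatorname{Re}x\ge1$. The path can therefore be rotated onto $[1,\infty)$, where the integrand is real. The part $x\ge\Omega$ contributes $O(\|R\|)$, again by Eq. (23).

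For $1\le x\le\Omega$, the point $\sigma_0x$ is small. There $\psi\ge1/16$, $\Theta_P\ge1/2$ and $\Theta_T>0$, and both $R-H_T$ and $R-H_P$ exceed $1/4$. By Eq. (20), $\Xi$ has the sign of $g$ and $|\Xi|\gtrsim|g|$. This sign is constant because $g$ does not vanish, and Eq. (18) follows. ∎

### 4.4 Limit on the settling time

**Theorem 2 (Optimality).** Let a law satisfying Assumption 2 be uniformly $\delta$-cohesive on the unweighted networks of Assumption 1, with $\delta<1/2$. Then there is $c>0$, depending on the law, such that for infinitely many $n$,

$$T_s>c\,n(\ln\ln n)^2\quad\text{on every unweighted network with $n$ agents.}$$

If the law is asymptotically stable on these networks, the statement holds for every $c>0$.

**Proof** Suppose that the statement fails for some $c>0$. Then, for every large $n$, some network has $T_s\le cn(\ln\ln n)^2$. For small $\sigma$, set

$$\lambda_\sigma=\ln\ln(1/\sigma),\qquad n=\big\lfloor1/(4bc\,\sigma\lambda_\sigma^2)\big\rfloor,$$

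where $b$ is the constant in Definition 1. Since $n\le1/\sigma$, the corresponding network satisfies

$$|1-\bar H(\sigma)|\le b\sigma T_s+0.02\le0.27.$$

Eliminating $H$ from Eq. (15), and using Eq. (3), gives

$$g\,(R-\bar H)=ny\,\bar H\,\big(1+g\,\theta_1(y)\big).$$

For small $\sigma$, one has $|R-\bar H|\le1$ and $\bar H\ge1/2$. Also $1+g\theta_1\ge1-g_0$ by Lemmas 1 and 6. Hence

$$|g(\sigma)|\ge\frac{a_1}c\,\frac{\ell(\sigma)}{\lambda_\sigma^2},\qquad a_1=\frac{1-g_0}{16b}.\tag{24}$$

Thus $g(\sigma)\ne0$ and, since $|g|<1$, $\ell(\sigma)=O(\lambda_\sigma^2)$. The hypotheses of Lemma 8 hold.

Moreover, $y(\sigma)^2=o(\sigma)$. Equation (14) therefore gives $\ell(\sigma)|g(\sigma)|\ge a_2$ for any fixed $0<a_2<a_*$ and all small $\sigma$. Combining this with Eq. (24),

$$|g(\sigma)|\ge\frac{\sqrt{a_1a_2/c}}{\lambda_\sigma}.$$

On the interval in Eq. (18), $\lambda_\sigma\le\ln(2Q)\le21\ln\Omega$. The integral is therefore at least $\sqrt{a_1a_2/c}\,/21$, and Lemma 8 gives

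$$c\gtrsim a_1a_2/\|R\|^2.$$

The right-hand side does not depend on $c$, so the statement holds for every sufficiently small $c$. Under asymptotic stability, $a_2$ can be arbitrarily large, and the statement cannot fail for any $c$. ∎

**Remark 3 (Good connectivity does not help).** For the sizes given by Theorem 2, the bound also holds on complete graphs and expanders. The need to remain cohesive on paths and trees slows the law on every other network of those sizes.

## 5 Consequences and discussion

### 5.1 Fixed DSR gains and exponential stability

**Corollary 1 (No static feedback of the tracking error).** Under the hypotheses of Theorem 2, $A(0)=F(0)=0$. Consequently, there is no network on which all offset responses decay exponentially. In addition, no fixed positive $\alpha,\beta,\tau$ make the DSR law of Remark 1 uniformly $\delta$-cohesive on the unweighted networks with $\delta<1/2$.

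**Proof** By Lemmas 5 and 6, $y(\sigma)\to0$ and $g(\sigma)$ stays bounded as $\sigma\to0$. Hence $\sigma-A=Cy^2$ and $F=Cgy$ tend to zero. Then $N(0)=C(0)L$ is singular, whereas integrable offset responses would make it invertible by Eq. (2). For DSR, $F(0)=\alpha\beta\ne0$. ∎

### 5.2 Directed networks

The approach in [1] applies to directed graphs, for which Eq. (1) is used with the directed Laplacian. Network-independent cohesion does not extend to them, even when every link can be used in both directions.

**Corollary 2 (Impossibility on directed networks).** For $\delta<1/2$, no law satisfying Assumption 2 is uniformly $\delta$-cohesive on all strongly connected directed networks with weights in $\{1,2\}$ and one informed agent.

**Proof** This class contains the unweighted undirected networks, so Lemma 5 applies. On the two-agent network, $\bar H\to1$ and $R-H\to0$ as $\sigma\to0$. Equation (15) then gives $y/g\to0$.

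Consider a chain in which agent $k$ gives weight 2 to agent $k-1$ and weight 1 to agent $k+1$. With the convention $\hat z_{n+1}=\hat z_n$, its step response satisfies

$$2(\hat z_{k-1}-\hat z_k)=y^2\hat z_k+(\hat z_k-\hat z_{k+1}),\qquad2\le k\le n.$$

At $s=\sigma$, backward induction shows that the $\hat z_k$ have a common sign and decrease in magnitude with $k$. It also gives

$$|\hat z_n|\le(1+y^2/2)^{1-n}|\hat z_1|,\qquad\hat z_1-\hat z_2=y^2\sum_{k=2}^n2^{1-k}\hat z_k=\vartheta y^2\hat z_1$$

for some $\vartheta\in[0,1]$. The equation of agent 1 becomes

$$\sigma\hat z_1=\frac R{1+(1+\vartheta)\,y/g}.$$

This tends to 1 as $\sigma\to0$, uniformly in $n$. For fixed small $\sigma$, however, $\sigma\hat z_n\to0$ as $n\to\infty$. This contradicts $\sigma|\hat z_1-\hat z_n|\le2\delta<1$. ∎

### 5.3 Limitations and future work

The bounds match in their dependence on $n$ for a fixed law. The lower bound is established for infinitely many $n$, and neither the constants nor the dependence on $\delta$ are claimed to be optimal. It concerns the peak deviation $\Delta_\infty$, so a faster law might exist if only the averaged deviation $\Delta^*/n$ must be small. It also uses networks of unbounded degree.

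The proposed filter $A$ has infinite, although integrable, memory. The proposed law does not reject constant input biases, because $A(0)=F(0)=0$. Corollary 1 shows that this restriction is shared by every uniformly cohesive law in the class. Several informed agents, higher-order dynamics and nonlinear laws remain to be studied.

## 6 Conclusions

This work showed that one linear self-reinforcement law can make transitions cohesive on all connected undirected networks with one informed agent and edge weights at least one. The law uses no knowledge of the size or spectrum of the network, and it settles in time $O(n(\ln\ln n)^2)$. For $\delta<1/2$, no uniformly $\delta$-cohesive law in the class considered has a settling time of smaller order. Within that class, such cohesion is incompatible with exponential stability and cannot be extended to all strongly connected directed networks.
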